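# Optimal Vacillation for Uncountable Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Luo, Semukhin and Stephan proved that an ω-automatic class satisfying Angluin's tell-tale condition is vacillatorily learnable in every automatic indexing. The number of hypotheses between which a learner has to vacillate depends on the indexing. We call this number the level of the indexing.

We show that the level is computable and that a learner attaining it can be constructed. No learner does better, even if it is nonrecursive and uses arbitrary sets as hypotheses. In particular, explanatory learnability in a given indexing is decidable.

We also show that the largest finite level of an indexing given by automata with $m$ states is $2^{m^2\pm O(m)}$. Finally, every uncountable automatic class satisfying the tell-tale condition has indexings of all finite levels.

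## 1 Introduction

In Gold's model of inductive inference [8], a learner receives the elements of a language and must converge to a finite description of it. Angluin [1] characterized learnability of indexed families by means of tell-tale sets. Jain, Luo and Stephan [10] obtained such a characterization for countable automatic families.

Uncountable classes need infinite descriptions. Jain, Luo, Semukhin and Stephan [9] introduced a model in which languages are indexed by ω-strings and membership is recognized by an ω-automaton. The learner reads an index $\alpha$ and a text, and outputs ω-automata. Almost all of these must accept $\alpha$ if the text is for $L_\alpha$, and almost all must reject $\alpha$ otherwise. The criterion $\mathbf{FEx}_k$ allows at most $k$ different automata in the limit, and $\mathbf{FEx}_1$ is explanatory learning (**Ex**). The *level* of an indexing is the least $k$ for which it is $\mathbf{FEx}_k$-learnable. A different model for uncountably many targets was studied by Rossegger, Slaman and Steifer [16], who characterize the learnable equivalence relations by their Borel complexity.

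The main result of [9] says that the level is finite exactly when the class satisfies Angluin's tell-tale condition, and that a change of indexing then brings it down to 1. That paper also shows that every finite level occurs. It does not determine the level of a given indexing. Its learner chooses among $2^{\Theta(m^2n)}$ tables, where $m$ is the size of the membership automaton and $n$ is the size of a deterministic automaton for tell-tale sets, obtained by eliminating alternating quantifiers. We know of no later improvement of these results.

Our main theorem provides an optimal learner for every indexing and computes its level. There are three obstacles. A learner may use infinitely many automata over all inputs. A text can deliver short strings arbitrarily late. Moreover, the index of the language in the text is hidden, and the number of possible continuations of the visible data is unbounded. Berwanger and Doyen [2] met the last phenomenon in games with imperfect information. We show that finitely many hypotheses and a bounded nesting of delays suffice, and this reduces the problem to emptiness of a tree automaton.

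The proof adapts several known techniques:

- locking sequences [3, 7];
- the reuse of names in Safra's construction [17];
- recursion on sets of colours, as in Muller games [19];
- composition of types [18];
- the treatment of nested information by tree automata [11, 14].

The analysis of merging runs of the membership automaton comes from [9].

The table compares our results with those of [9]. ATTC abbreviates Angluin's tell-tale condition.

| Question | In [9] | Here | Results |
|---|---|---|---|
| Level of a given indexing | Finite iff ATTC | Computable, with an optimal learner | 3.1, 3.7 |
| **Ex** in a given indexing | Can fail under ATTC | Decidable | 3.7 |
| Largest finite level for $m$ states | At most $2^{O(m^2n)}$ | $2^{m^2\pm O(m)}$ | 4.1, 4.2 |
| Classes with indexings of all finite levels | One example | Exactly the uncountable ATTC classes | 5.1 |

We do not obtain an elementary time bound for the decision procedure. The lower bound of Theorem 4.2 uses alphabets that grow with $m$.

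## 2 Preliminaries

Automata on ω-strings are deterministic and have a Muller acceptance condition. A relation on finite and infinite strings is *automatic* if an automaton recognizes it when reading the arguments in parallel, with finite strings padded by $\#$. Positions in strings are numbered from 1, and $\alpha[n]$ is the prefix of $\alpha$ of length $n$. For a language $L$, let $L^{<n}=\{x\in L:|x|<n\}$. For a sequence of sets, $\limsup_n S_n$ consists of the elements that lie in infinitely many $S_n$.

**Fact 2.1** ([4, 5, 12]). *A relation that is first-order definable from automatic relations is effectively automatic. The truth of first-order sentences over automatic relations is decidable.*

**Definition 2.2** ([9]). An *automatic indexing* $\mathcal L=\{L_\alpha\}_{\alpha\in I}$ of a class of subsets of $\Gamma^*$ is given by an automaton for $I\subseteq\Sigma^\omega$ and an automaton $M$ which, for $\alpha\in I$, accepts $(x,\alpha)$ exactly when $x\in L_\alpha$. The behaviour of $M$ outside $I$ is irrelevant. We write $Q$ for the state set of $M$. The indexing has *size* $m$ if both automata have at most $m$ states.

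A finite set $D\subseteq L$ is a *tell-tale* for $L\in\mathcal L$ if no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. The class satisfies *Angluin's tell-tale condition* if each member has a tell-tale.

**Definition 2.3** (Based on [9]). A *text* for $L$ lists the elements of $L$, possibly with repetitions and pauses. A set $H\subseteq\Sigma^\omega$, or an automaton recognizing it, is *correct for* $(\alpha,L)$ if
$$\alpha\in H\iff L=L_\alpha .$$

1) A *learner* is a Turing machine that reads an index and a text and outputs an infinite sequence of automata.

2) It $\mathbf{FEx}_k$-*learns* $\mathcal L$ if, for every $\alpha\in I$, every $L\in\mathcal L$ and every text for $L$, almost all its outputs belong to some set of at most $k$ hypotheses that are correct for $(\alpha,L)$.

3) The *level* of the indexing is the least such $k$ over all learners, or $\infty$ if there is none.

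An *unrestricted learner* is an arbitrary function from finite initial segments of the index and the text to subsets of $\Sigma^\omega$. Item 2) applies to it unchanged.

**Theorem 2.4** (Jain, Luo, Semukhin and Stephan [9]).

1) *An automatic indexing has finite level if and only if its class satisfies the tell-tale condition.*

2) *An automatic class satisfying this condition has an indexing of level 1. If the class is also countable, then all its automatic indexings have level 1.*

3) *Let $k\ge2$. For $\xi=(\alpha,\beta)\in\{0,\dots,k\}^\omega\times\{1,\dots,k\}^\omega$, let $f_\xi(n)$ be the first nonzero symbol of $\alpha$ at or after position $n$, or $\limsup\beta$ if there is none. The indexing that assigns to $\xi$ the set of nonempty prefixes of $f_\xi$ has level $k$.*

It is convenient to replace texts by enumerations. An *enumeration* of $L$ is a sequence $E_1\subseteq E_2\subseteq\cdots$ with union $L$ and $E_n\subseteq\Gamma^{<n}$. An *input* of length $n$ is a tuple $(u;E_1,\dots,E_n)$ consisting of $u\in\Sigma^n$ and an initial part of an enumeration. It *fits* $(\alpha,X)$, where $\alpha$ is finite or infinite, if $u$ is a prefix of $\alpha$ and $E_n\subseteq X$. We put $E_0=\emptyset$.

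A text gives an enumeration: let $E_n$ contain the strings shorter than $n$ among its first $n$ entries. An enumeration gives a text: at step $n$, list the length-lexicographically least unlisted member of $E_n$, or pause if there is none. Also, one may run a machine for $n$ steps and take its latest hypothesis as the $n$-th output. We therefore treat learners as total recursive functions on inputs, and unrestricted learners as arbitrary functions on inputs.

For $|x|\le|u|$, let $st(x,u)$ be the state of $M$ after reading $(x\#^{|u|-|x|},u)$. For $P\subseteq Q$, put
$$W(u,P)=\{x:\ |x|<|u|\text{ and }st(x,u)\in P\}.$$
Let $P_\alpha(n)$ be the set of states from which $M$ accepts $(\#^\omega,\ \alpha(n+1)\alpha(n+2)\cdots)$. Then
$$L_\alpha^{<n}=W(\alpha[n],P_\alpha(n)).\tag{1}$$

As in [9], write $x\equiv_\alpha y$ if $st(x,\alpha[n])=st(y,\alpha[n])$ for some $n>|x|,|y|$, and hence for all larger $n$. This equivalence relation has at most $|Q|$ classes. A union of classes is called *$\alpha$-saturated*; $L_\alpha$ is an example. Let $\mathrm{sat}_\alpha(L)$ be the least $\alpha$-saturated superset of $L$. If $(E_n)$ enumerates $L$, then the sets
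$$E_n^*=W\bigl(\alpha[n],\{st(x,\alpha[n]):x\in E_n\}\bigr)$$
enumerate $\mathrm{sat}_\alpha(L)$.

Finally, we need a standard consequence of the theory of tree automata. Consider a finite directed graph with an initial vertex and no dead ends, whose edges carry letters of $\Sigma$. Let $\mathcal E$ be its edge set, let $\Lambda$ and $K$ be finite sets, and let $\Omega\subseteq(\mathcal E\times\Lambda\times K)^\omega$ be automatic.

Every map $t:\Sigma^*\to\Lambda$ defines a game. In round $n$, the first player extends a path from the initial vertex by an edge $e_n$, with letter $a_n$, and the second player chooses $c_n\in K$. The second player wins if $(e_n,t(a_1\cdots a_n),c_n)_{n\ge1}\in\Omega$. Call $t$ *regular* if it is computed by a finite automaton with output.

**Fact 2.5** ([6, 13, 15]). *It is decidable whether the second player has a winning strategy for some $t$. If so, one can compute a regular such $t$ and a finite-state winning strategy for it.*

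Indeed, the product with a deterministic parity automaton for $\Omega$ is the acceptance game of an alternating tree automaton on $t$. By [13] this automaton can be made nondeterministic. By [15] one can test it for emptiness and find a regular accepted tree. The strategy is then given by [6].

## 3 Optimal Vacillatory Learning

In this section we show that $\mathbf{FEx}_k$-learnability in a given indexing is decidable. We also show that nothing is gained by nonrecursive learners or nonregular hypotheses.

**Theorem 3.1.** *For an automatic indexing $\mathcal L$ of size $m$ and a number $k\ge1$, the following are equivalent:*

1) *Some unrestricted learner $\mathbf{FEx}_k$-learns $\mathcal L$.*

2) *Some learner $\mathbf{FEx}_k$-learns $\mathcal L$ and uses at most $k2^m+1$ automata over all inputs.*

*Given the indexing and $k$, one can decide whether these conditions hold and, if they do, construct a learner as in 2).*

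*Proof.* Clearly 2) implies 1). For the remaining assertions, fix the set of *colours*
$$K=\{0\}\cup\bigl(\{1,\dots,2^m\}\times\{1,\dots,k\}\bigr).$$
A *colouring* is a map with values in $K$. If $\lambda$ colours the nonempty finite prefixes of a sequence $z$, then $\mathit{Inf}(\lambda,z)$ is the set of colours given to infinitely many of them.

We first replace hypotheses by colours.

**Lemma 3.2.** *If 1) holds, then there are sets $A_c\subseteq\Sigma^\omega$, for $c\in K$, and a colouring $\nu$ of inputs with the following property. On any $\alpha\in I$ and any enumeration of any $L\in\mathcal L$, at most $k$ colours $c$ occur infinitely often, and $A_c$ is correct for $(\alpha,L)$ for each of them.*

*Proof of Lemma 3.2.* Let $\mu$ be the unrestricted learner. Its range is countable. A *lock* is a tuple $b=(\sigma;H_1,\dots,H_k)$ consisting of an input and $k$ values of $\mu$. It *holds* for $(\alpha,X)$ if $\sigma$ fits $(\alpha,X)$ and $\mu(\tau)\in\{H_1,\dots,H_k\}$ for every extension $\tau$ of $\sigma$ that fits $(\alpha,X)$. If $(E_n)$ enumerates $X$, then for all large $n$ a given lock holds for $(\alpha[n],E_n)$ exactly when it holds for $(\alpha,X)$.

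For $\alpha\in I$ and $L\in\mathcal L$, some lock holds for $(\alpha,L)$. Otherwise, list the $k$-tuples of values of $\mu$, each infinitely often. Alternately extend the current fitting input so that $\mu$ leaves the next tuple, and append the next letter of $\alpha$ together with the full set $L^{<n}$. This builds an enumeration of $L$ on which $\mu$ fails.

Order the locks in type $\omega$, and let $b(\alpha,X)$ be the least lock that holds for $(\alpha,X)$, when there is one. For $u\in\Sigma^*$, the set
$$\mathcal B(u)=\{b(u,W(u,P)):P\subseteq Q\}$$
has at most $2^m$ members. By induction on $|u|$, choose injections $s_u:\mathcal B(u)\to\{1,\dots,2^m\}$ such that $s_u$ and $s_{ua}$ agree on $\mathcal B(u)\cap\mathcal B(ua)$ for each letter $a$.

Let $\mathcal B(\alpha)$ be the set of locks $b(\alpha,X)$ with $X$ $\alpha$-saturated. For such $X$, the set $X^{<n}$ has the form $W(\alpha[n],P)$. Thus each $b\in\mathcal B(\alpha)$ belongs to almost all $\mathcal B(\alpha[n])$. It follows that $s_\alpha(b)=\lim_n s_{\alpha[n]}(b)$ exists and that $s_\alpha$ is injective on $\mathcal B(\alpha)$. Define $A_0=\emptyset$ and
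$$A_{(j,i)}=\{\alpha:\text{ some }b=(\sigma;H_1,\dots,H_k)\in\mathcal B(\alpha)\text{ has }s_\alpha(b)=j\text{ and }\alpha\in H_i\}.$$
By injectivity, every $b=(\sigma;H_1,\dots,H_k)\in\mathcal B(\alpha)$ satisfies
$$\alpha\in A_{(s_\alpha(b),i)}\iff\alpha\in H_i.\tag{2}$$

A *candidate* is a lock or a string over $\Gamma$. Order the candidates in type $\omega$, respecting the order of the locks. Given $(\alpha,L)$, a lock is *true* if it holds for $(\alpha,\mathrm{sat}_\alpha(L))$, and a string is *true* if it lies in $\mathrm{sat}_\alpha(L)\setminus L$. On input $(u;E_1,\dots,E_n)$, a lock *appears true* if it holds for $(u,E_n^*)$, and a string *appears true* if it lies in $E_n^*\setminus E_n$.

To define $\nu$, take the least candidate that appears true. Suppose that it is a lock $b=(\sigma;H_1,\dots,H_k)$ and that the last set $E$ of $\sigma$ is contained in $E_n$. Then $b\in\mathcal B(u)$. Extend $\sigma$ to an input $\tau$ with index part $u$, using the sets $E\cup E_j$ for $|\sigma|<j\le n$. As $\tau$ fits $(u,E_n^*)$, there is a least $i$ with $\mu(\tau)=H_i$. Let $\nu$ output $(s_u(b),i)$. In all other cases let it output $0$.

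Now let $\alpha\in I$ and $L\in\mathcal L$. If $L$ is $\alpha$-saturated, then some lock is true. If not, then some string is true. So $\nu$ eventually always selects the least true candidate.

If this candidate is a string, or a lock with $E\not\subseteq L$, then $L$ is not saturated. Hence $L\ne L_\alpha$, and $\nu$ correctly converges to $0$. Otherwise the inputs $\tau$ are initial parts of $\alpha$ and of a single enumeration of $L$, so almost all $\mu(\tau)$ are correct. Eventually $\nu$ uses only the $k$ colours $(s_\alpha(b),i)$, and its outputs are correct by (2). This proves Lemma 3.2.

The next lemma is a selection principle that will be used twice. Let $Y$ be an effectively listed countable set. A *certificate* is a sequence $e=((c_1,y_1),\dots,(c_r,y_r))$ with distinct $c_i\in K$ and with $y_i\in Y$. Put $S(e)=K\setminus\{c_1,\dots,c_r\}$.

**Lemma 3.3.** *Let $V$ be a set of certificates that contains the empty one and satisfies $S(e)\neq\emptyset$ for all $e\in V$. There is an $e\in V$, with no one-step extension in $V$, for which the following holds. For every sequence $V_0,V_1,\dots$ converging pointwise to $V$, a fixed algorithm computes from $V_{n-1}$ and $V_n$ a nonempty set $S_n\subseteq K$ such that $\limsup_n S_n=S(e)$.*

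*Proof of Lemma 3.3.* Fix an effective listing of $K\times Y$. Obtain $e$ from the empty certificate by repeatedly appending the first pair that keeps it in $V$, as long as there is one. Obtain $e_n$ in the same way from $V_n$, using only the first $n$ pairs and stopping at length $|K|-1$ at the latest. Let $S_n=S(g_n)$, where $g_n$ is the longest common prefix of $e_{n-1}$ and $e_n$.

For large $n$, the certificate $e$ is a prefix of $g_n$, and so $S_n\subseteq S(e)$. If $g_n\neq e$ for almost all $n$, then one fixed one-step extension of $e$ is a prefix of almost all $e_n$. It then belongs to almost all $V_n$, and hence to $V$, which is impossible. Thus $S_n=S(e)$ infinitely often. This proves Lemma 3.3.

We now define a game. Let $\Delta=\Sigma\times\mathcal P(Q)$. A finite or infinite string $p=(b_1,P_1)(b_2,P_2)\cdots$ over $\Delta$ is a *name* of the language
$$\langle p\rangle=\{x:\ |x|<|p|\text{ and }st(x,b_1\cdots b_{|x|+1})\in P_{|x|+1}\}.$$
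The relation $x\in\langle p\rangle$ is automatic, and $\langle p[n]\rangle=\langle p\rangle^{<n}$. By (1), each $L_\beta$ has the infinite name $(\beta(n),P_\beta(n))_{n\geq1}$.

Put $d=|K|+1$. A *play* is a finite or infinite sequence of *moves* $(a_n,\ell_n,p_n)$, where $a_n\in\Sigma$, $p_n\in\Delta^n$, and $\ell_n\in\{1,\dots,d\}$ is the *height* of the move. The rules are:

a) $\ell_1=1$ and $\ell_n\le\ell_{n-1}+1$;

b) $\langle p_{n-1}\rangle\subseteq\langle p_n\rangle$;

c) if $\ell_n\le\ell_{n-1}$, then $p_n$ extends $p_{n'}$, where $n'$ is the last earlier move of height $\ell_n$. In this case $n'$ is called the *predecessor* of $n$.

The *script* of a play is obtained by replacing each $p_n$ by $E_n=\langle p_n\rangle$. Forgetting the heights turns a finite script into an input, so the word "fits" applies to scripts. The *outcome* of an infinite play or script is $(a_1a_2\cdots,\ \bigcup_nE_n)$.

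A sequence $(a_n,\ell_n,E_n)$ is a script if and only if a) holds, the sets $E_n$ increase, each $E_n$ has a name of length $n$, and $E_n^{<n'}=E_{n'}$ whenever $n'$ is the predecessor of $n$. Necessity is clear. For sufficiency in the finite case, note that the predecessor relation splits the moves into disjoint chains. Choose a name for the last set of each chain and use its prefixes for the others. The infinite case follows by König's lemma.

Let $\Lambda$ be the set of maps $\mathcal P(Q)\to\mathcal P(K)$. For $t:\Sigma^*\to\Lambda$ and $c\in K$, put
$$A^t_c=\{\alpha:\ c\in t(\alpha[n])(P_\alpha(n))\text{ for infinitely many }n\}.$$
If $t$ is regular, then these sets are effectively automatic by Fact 2.1.

In the game $G(t)$, Teacher builds a play and Learner answers each move with a colour. Let $(\alpha,L)$ be the outcome and $S$ the set of colours used infinitely often. Learner wins if the following implication holds:
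$$\alpha\in I\text{ and }L\in\mathcal L\quad\Longrightarrow\quad |S|\le k\text{ and }A_c^t\text{ is correct for }(\alpha,L)\text{ for all }c\in S.$$
Shrinking $S$ preserves this condition. A strategy for Learner is a colouring of finite plays. It sees names and heights, which a text does not supply. The next two lemmas remove them.

**Lemma 3.4.** *From a recursive colouring $\lambda$ of finite plays one can construct a recursive colouring $\lambda'$ of finite scripts such that every infinite script $z$ is the script of a play $\pi$ with $\mathit{Inf}(\lambda',z)\subseteq\mathit{Inf}(\lambda,\pi)$.*

*Proof of Lemma 3.4.* Take $Y=\omega$. A play *obeys* $((c_1,y_1),\dots,(c_r,y_r))$ if, for each $i$, no prefix of length at least $y_i$ has $\lambda$-colour $c_i$. Let $V$ contain the certificates obeyed by some play with script $z$. Let $V_n$ contain those obeyed by some play with script $z[n]$.

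There are finitely many plays of each length. So $V_n$ is decidable from $z[n]$, and by König's lemma the sets $V_n$ decrease to $V$. Some colour occurs infinitely often on every infinite play, so $S(e)\ne\emptyset$ for $e\in V$. Apply Lemma 3.3 and put $\lambda'(z[n])=\min S_n$, for a fixed order on $K$.

Let $\pi$ be a play with script $z$ that obeys the selected certificate $e$. If a colour in $S(e)$ occurred only finitely often on $\pi$, then $e$ would have a one-step extension in $V$. Hence $\mathit{Inf}(\lambda',z)\subseteq S(e)\subseteq\mathit{Inf}(\lambda,\pi)$. This proves Lemma 3.4.

**Lemma 3.5.** *For every colouring $\lambda'$ of finite scripts there is a map $F$ from inputs to nonempty subsets of $K$, uniformly recursive in $\lambda'$, with the following property. For all $\alpha\in I$ and $L\in\mathcal L$ there is a set $S(\alpha,L)$ such that*

1) *$\limsup_nF(\alpha[n];E_1,\dots,E_n)=S(\alpha,L)$ for every enumeration $(E_n)$ of $L$;*

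2) *$S(\alpha,L)\subseteq\mathit{Inf}(\lambda',z)$ for some infinite script $z$ with outcome $(\alpha,L)$.*

*Proof of Lemma 3.5.* Call a script of length $n$ *exact* if it fits $(\alpha,L)$ and its last set is $L^{<n}$. Let $Y$ be the set of finite scripts and let $z_0$ be the empty script. Define $V(\alpha,L)$ to be the set of certificates $((c_1,z_1),\dots,(c_r,z_r))$ such that, for each $i\le r$:

(i) $z_i$ is exact and properly extends $z_{i-1}$ by moves of height at least $i$, the last of which has height $i$;

(ii) no script that fits $(\alpha,L)$ and properly extends $z_i$ by moves of height greater than $i$ has colour $c_i$.

For any enumeration of $L$, the sets $V_n=V(\alpha[n],E_n)$ are decidable relative to $\lambda'$ and converge pointwise to $V(\alpha,L)$. Indeed, (i) concerns only finite parts of $\alpha$ and $L$. For (ii), note that a script fits $(\alpha,L)$ exactly when it fits $(\alpha[n],E_n)$ for some $n$, and then for all larger $n$.

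Let $e\in V(\alpha,L)$ have length $r$, so that $r+1\le d$. Extend $z_r$ by one move of height $r+1$ to an exact script. This is possible because the new move has no predecessor and $L^{<n}$ has a name of length $n$ for every $n$. By (i) and (ii), the colour of the new script differs from all $c_i$. Thus $S(e)\ne\emptyset$, and Lemma 3.3 applies.

Let $e$ now be the certificate selected by that lemma, again of length $r$. It depends only on $(\alpha,L)$. Define $S(\alpha,L)=S(e)$ and let $F$ return $S_n$. This gives 1).

For 2), call a script $z$ *ready* if it satisfies (i) in the role of $z_{r+1}$. We have just seen that a ready script exists. Let $z$ be ready and let $c\in S(e)$. Since $e$ cannot be extended by $(c,z)$, condition (ii) fails for this pair. So $z$ has a fitting proper extension $z'$, by moves of height greater than $r+1$, with $\lambda'(z')=c$.

Append to $z'$ the move $(\alpha(n),r+1,L^{<n})$, where $n=|z'|+1$. Its predecessor is the last move of $z$, whose set is $L^{<|z|}$. The result is therefore a script, and it is ready. Repeating this step while cycling through $S(e)$ produces the required infinite script. This proves Lemma 3.5.

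**Lemma 3.6.** *It is decidable whether Learner has a winning strategy in $G(t)$ for some $t$. If so, one can compute a regular such $t$ and a recursive winning strategy for it.*

*Proof of Lemma 3.6.* We reduce the game to the form in Fact 2.5. By Fact 2.1 there are:

- a deterministic finite automaton $B$ that accepts a pair $(p,p')$ of names of equal length exactly when $\langle p\rangle\subseteq\langle p'\rangle$;
- a deterministic automaton $C$ whose set of infinitely often visited states on $(\alpha,p)$ determines whether $\alpha\in I$, whether $\langle p\rangle\in\mathcal L$, and whether $\langle p\rangle=L_\alpha$.

*Types.* Consider tuples $w=(u,p_1,\dots,p_r)$ of strings of equal length, with $u$ over $\Sigma$ and the others over $\Delta$. The *$0$-type* of $w$ records the state transformation of $B$ on each pair $(p_i,p_j)$. It also records, for each $i$ and each starting state of $C$, the state reached and the set of states visited on $(u,p_i)$. The *$(s+1)$-type* of $w$ consists of its $s$-type and the set of $s$-types of the tuples $(w,p)$ with $p\in\Delta^{|u|}$.

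Induction on $s$ gives three facts:

- For fixed $r$ and $s$ there are finitely many types.
- The $s$-type of a concatenation of tuples is computable from the $s$-types of its factors, since an additional string $p$ can be chosen independently on the factors.
- The $s$-type of $w$ effectively determines the $s'$-type, for $s'\le s$, of every subtuple containing $u$.

*Summaries.* Consider a finite play with index part $u$ whose last move has height $j$. For $i\le j$, let $p^i$ be the name in the last move of height $i$. By rule a), the lengths $n_i=|p^i|$ satisfy $0=n_0<n_1<\dots<n_j=|u|$. *Segment $h$* consists of the positions $n_{h-1}+1,\dots,n_h$.

Put $\rho(h,i)=dh-i$. For $1\le h\le i\le j$, let $\theta(h,i)$ be the $\rho(h,i)$-type of $(u,p^h,\dots,p^i)$ restricted to segment $h$. The *summary* of the play consists of $j$ and all these types. The empty play has $j=0$. There are finitely many summaries.

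For a move with a predecessor, its *trace* is the set of states visited by $C$, in its run on the current index part and name, at the positions after the end of the predecessor's name. Other moves have empty trace. The *edge* of a move consists of the old summary, the letter, the height, the trace and the new summary.

We claim that the set of edges of the possible next moves is computable from the summary alone. Let the next move have letter $a$, height $\ell$ and name $p$.

*Case A: $\ell=j+1$.* Write $p=w_1\cdots w_j\delta$, where $w_h$ occupies segment $h$ and $\delta\in\Delta$. As $\rho(h,j)=\rho(h,j+1)+1$, the type $\theta(h,j)$ lists the possible values of $\theta(h,j+1)$. These values can be chosen independently for different $h$. Together they determine whether $B$ accepts $(p^j,w_1\cdots w_j)$, which is rule b). For $j=0$ there is nothing to check. The type $\theta(j+1,j+1)$ is that of $(a,\delta)$, and the old types are unchanged.

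*Case B: $\ell\le j$.* Write $p=p^\ell w_{\ell+1}\cdots w_j\delta$. For $\ell<h\le j$ we have
$$\rho(h,j)\ge d\ell>\rho(\ell,\ell).$$
So $\theta(h,j)$ determines the possible $\rho(\ell,\ell)$-types of $(u,p^j,w_h)$ on segment $h$, and again they can be chosen independently. For $h\le\ell$, the type $\theta(h,j)$ contains the action of $B$ on $(p^j,p^\ell)$ over segment $h$. Hence the choices determine whether rule b) holds.

The new $\theta(\ell,\ell)$ is obtained by concatenating the old one, the types of $(u,w_h)$ on the segments $h>\ell$, and the type of $(a,\delta)$. The other $\theta(h,i)$ with $i\le\ell$ are unchanged. The old types $\theta(h,\ell)$, for $h\le\ell$, give the state of $C$ after $(u[n_\ell],p^\ell)$. The chosen types and $(a,\delta)$ then give the trace. This establishes the claim.

*The winning condition.* We can thus compute a finite graph of summaries. It has no dead ends, since the last name can always be prolonged at the same height. Each play gives a path, and by the claim each path can be lifted to a play one move at a time.

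In an infinite play, let $\ell$ be the least height that occurs infinitely often. Eventually each move of height $\ell$ extends the name in the preceding move of that height. These names converge to a name $p$ of the language $L$ in the outcome. A state is visited infinitely often by $C$ on $(\alpha,p)$ exactly when it lies in the traces of infinitely many moves of height $\ell$. Therefore the statements $\alpha\in I$, $L\in\mathcal L$ and $L=L_\alpha$ are automatic properties of the path.

The statement $\alpha\in A_c^t$ is an automatic property of $\alpha$ and the sequence of labels $t(\alpha[n])$. So the winning condition is an effectively automatic set $\Omega$ as in Fact 2.5. Winning strategies pass between $G(t)$ and the game on the graph by taking edges and by lifting, and the edges of a play are computable. Fact 2.5 now proves Lemma 3.6.

We can now finish the proof of the theorem. Suppose that 1) holds. Regard the map $\nu$ of Lemma 3.2 as a colouring of scripts and apply Lemma 3.5. For $\alpha\in I$ and $L\in\mathcal L$, the set $S(\alpha,L)$ has at most $k$ members, and $A_c$ is correct for $(\alpha,L)$ for each of them. Consequently,
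$$L\ne L_\alpha\quad\Longrightarrow\quad S(\alpha,L)\cap S(\alpha,L_\alpha)=\emptyset.\tag{3}$$
Define
$$t(u)(P)=F\bigl(u;W(u,P)^{<1},\dots,W(u,P)^{<|u|}\bigr).$$
By (1), an index $\alpha\in I$ lies in $A_c^t$ exactly when $c\in S(\alpha,L_\alpha)$. By (3), $A_c^t$ is then correct for $(\alpha,L)$ whenever $c\in S(\alpha,L)$. So Learner wins $G(t)$ by playing $\min F$ on the input underlying the current play.

Conversely, suppose that Learner wins some $G(t)$. Lemma 3.6 supplies a regular $t$ and a recursive winning strategy $\lambda$. Apply Lemmas 3.4 and 3.5 in turn. For $\alpha\in I$ and $L\in\mathcal L$, the resulting set $S(\alpha,L)$ is contained in $\mathit{Inf}(\lambda,\pi)$ for a play $\pi$ with outcome $(\alpha,L)$. Hence it has at most $k$ members $c$, and each of these sets $A_c^t$ is correct.

Fix one automaton for each $A_c^t$. The learner that outputs on input $\sigma$ the automaton for $c=\min F(\sigma)$ satisfies 2). Thus 1) and 2) are both equivalent to the decidable condition of Lemma 3.6, and the learner is obtained effectively. □

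**Corollary 3.7.** *The level of an automatic indexing is computable. If it is finite, a learner attaining it can be constructed, and no unrestricted learner succeeds with fewer final hypotheses. In particular, **Ex**-learnability in a given automatic indexing is decidable.*

*Proof.* The tell-tale condition says that for each $\alpha\in I$ some $L_\alpha^{<h}$ is a tell-tale. It is decidable by Fact 2.1. By Theorem 2.4, the level is $\infty$ if the condition fails and finite otherwise. In the latter case, apply Theorem 3.1 for $k=1,2,\dots$ until it succeeds. □

## 4 Bounds on Vacillatory Learning

We now determine how large a finite level can be. The upper bound rests on the fact that the length of a shortest tell-tale can be tracked among few candidates.

**Theorem 4.1.** *An automatic indexing of size $m$ whose class satisfies the tell-tale condition has a vacillatory learner that uses at most $2^{m^2+4m+1}$ automata over all inputs. In particular, its level is at most $2^{m^2+4m+1}$.*

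*Proof.* For $\alpha\in I$, let $h(\alpha)$ be the least $h$ such that $L_\alpha^{<h}$ is a tell-tale for $L_\alpha$. For $u\in\Sigma^n$ and $0\le h\le n$, let $\Phi(u,h)$ be the set of tuples $(R,q,P,P',\varepsilon)$ for which some $v\in\Sigma^n$ satisfies:

a) $R=\{(st(x,u),st(x,v)):|x|=n\}$;

b) $q$ is the state of the automaton for $I$ after reading $v$;

c) $W(u,P)^{<h}\subseteq W(v,P')\subseteq W(u,P)$, and the bit $\varepsilon$ says whether the second inclusion is proper.

There are at most $N=2^{m^2+3m}$ possible tuples, and $\Phi(u,h)$ decreases as $h$ grows. Call $h\le|u|$ a *break* of $u$ if $h=0$, or if $\Phi(u[i],h-1)\ne\Phi(u[i],h)$ for all $i$ with $h\le i\le|u|$. Every $u$ has at most $N+1$ breaks.

We show that $h=h(\alpha)$ is a break of $\alpha[n]$ for all $n\geq h$. If not, then $h\ge1$ and $\Phi(\alpha[n],h-1)=\Phi(\alpha[n],h)$ for some $n\ge h$. Choose $\beta\in I$ with $L_\alpha^{<h-1}\subseteq L_\beta\subsetneq L_\alpha$. The choices $v=\beta[n]$, $P=P_\alpha(n)$ and $P'=P_\beta(n)$ give a tuple in $\Phi(\alpha[n],h-1)$. Let $v'$ witness that this tuple is in $\Phi(\alpha[n],h)$, and obtain $\beta'$ from $\beta$ by replacing its first $n$ letters by $v'$.

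By b), $\beta'\in I$. Since $P_{\beta'}(n)=P'$, condition c) gives
$$L_\alpha^{<h}\subseteq L_{\beta'}^{<n}\subseteq L_\alpha^{<n},$$
where the second inclusion is proper exactly when it is proper for $\beta$. The set of pairs of truth values $(x\in L_\alpha,\ x\in L_\beta)$ with $|x|\ge n$ is determined by $R$ and the tails of the two indices. It is therefore the same for $\beta'$ as for $\beta$. Hence $L_\alpha^{<h}\subseteq L_{\beta'}\subsetneq L_\alpha$, contrary to the choice of $h$.

For $n\ge h(\alpha)$, the set of breaks of $\alpha[n]$ below $h(\alpha)$ can only shrink as $n$ grows. So there is a number $r(\alpha)\le N+1$ such that $h(\alpha)$ is the $r(\alpha)$-th break of almost all $\alpha[n]$.

Let $x_1(\alpha),\dots,x_{m(\alpha)}(\alpha)$ be the least members of the classes of $\equiv_\alpha$, listed in length-lexicographic order. For $b\in\{0,1\}^m$ and $1\le r\le N+1$, let $A_{b,r}$ accept $\alpha\in I$ exactly when
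$$r(\alpha)\le r\qquad\text{and}\qquad \forall i\le m(\alpha)\ \bigl(b_i=1\iff x_i(\alpha)\in L_\alpha\bigr).$$
With numbers written in unary, this condition is first-order definable from automatic relations. So the automata $A_{b,r}$ exist, and their number is $2^m(N+1)\le2^{m^2+4m+1}$.

On input $(u;E_1,\dots,E_n)$, the learner partitions $\Gamma^{<n}$ according to $st(\cdot,u)$ and orders the blocks by their least members. It sets $b_i=1$ exactly when the $i$-th block exists and meets $E_n$. It lets $r$ be the number of breaks $h$ of $u$ with $(E_n^*)^{<h}\subseteq E_n$, and outputs $A_{b,r}$.

Let $\alpha\in I$, let $(E_n)$ enumerate $L\in\mathcal L$, and let $n$ be large. For $i\le m(\alpha)$, the least member of the $i$-th block is $x_i(\alpha)$, and $b_i=1$ exactly when $x_i(\alpha)\in\mathrm{sat}_\alpha(L)$. The breaks counted by $r$ form an initial segment of all breaks, so $r\ge r(\alpha)$ exactly when $\mathrm{sat}_\alpha(L)^{<h(\alpha)}\subseteq L$. Thus the output accepts $\alpha$ if and only if
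$$\mathrm{sat}_\alpha(L)=L_\alpha\quad\text{and}\quad L_\alpha^{<h(\alpha)}\subseteq L.$$
Since $L\subseteq\mathrm{sat}_\alpha(L)$ and $L_\alpha^{<h(\alpha)}$ is a tell-tale, this is equivalent to $L=L_\alpha$. □

The leading term of the exponent cannot be lowered.

**Theorem 4.2.** *For every $m\ge6$ there is an automatic indexing of size $m$ whose level is finite and at least $2^{(m-5)^2}$.*

*Proof.* Put $s=m-5$, $N=2^{s^2}$ and $Z=\{1,\dots,N\}$. List the subsets of $\{1,\dots,s\}^2$ as $R_1,\dots,R_N$ so that $R_y\subseteq R_z$ implies $y\le z$.

The index alphabet has *plain* letters $z\in Z$, *start* letters $\hat z$ for $z\in Z$, and *double* letters $(z,y)\in Z^2$ with $y<z$. An index is either a string $\alpha\in Z^\omega$, or consists of finitely many plain letters, one start letter, and then double letters only. Three states suffice to recognize the indices.

We write an index of the second kind as $(\alpha,h,\gamma)$. Here $\alpha\in Z^\omega$ is the sequence of values $z$, and $h$ is the position of the start letter. We put $\gamma(h)=\alpha(h)$, and for $n>h$ we let $\gamma(n)<\alpha(n)$ be the second component at position $n$.

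The data alphabet consists of $0$, the letters $z$ and $\bar z$ for $z\in Z$, and letters $[i,j]$ for $1\le i,j\le s$. The language $L_\alpha$ consists of

- the prefixes of $\alpha$;
- all strings $0^{n-1}\bar z$;
- all strings in $0^*[i,j]0^*[i',j']$ with $i\ne i'$.

The language $L_{\alpha,h,\gamma}$ consists of

- the prefixes of $\alpha$ and the members of $L_\alpha^{<h}$;
- the strings $0^{n-1}\overline{\gamma(n)}$ with $n\ge h$;
- the strings $0^{h-1}[i,j]0^{n-h-1}[i',j]$ with $n>h$, $(i,j)\in R_{\gamma(h)}$ and $(i',j)\notin R_{\gamma(n)}$.

Membership is recognized with $s+5$ states. There is an initial state, a state for checking prefixes, a state for initial zeros, an accepting state that tolerates only further padding, a rejecting sink, and $s$ memory states.

On the first bracketed letter $[i,j]$, the automaton stores $i$ if the index letter is plain. It stores $j$ if the index letter is $\hat z$ and $(i,j)\in R_z$. Otherwise it rejects. In a memory state it rejects on a start letter and otherwise skips zeros. At the second bracketed letter, the current index letter shows which of the two tests applies. All other tests depend only on the current letters.

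Next we check the tell-tale condition. An inclusion between two of the languages forces them to have the same $\alpha$. Put $D_h=\{0^{n-1}\bar z:n<h,\ z\in Z\}$. Then $D_h\subseteq L_{\alpha,h',\gamma'}$ exactly when $h\le h'$. It follows that a member of the class lying between $D_h$ and $L_{\alpha,h,\gamma}$ has the form $L_{\alpha,h,\gamma'}$. The barred strings then force $\gamma'=\gamma$. So $D_h$ is a tell-tale for $L_{\alpha,h,\gamma}$.

The bracketed strings show that
$$L_{\alpha,h,\gamma}\subseteq L_\alpha\iff R_{\gamma(h)}\subseteq R_{\gamma(n)}\text{ for all }n>h.\tag{4}$$
In this case $\alpha(n)>\gamma(n)\ge\alpha(h)$ for all $n>h$. At most $N$ positions $h$ have the property that all later values of $\alpha$ exceed $\alpha(h)$. Hence $D_{h'}$ is a tell-tale for $L_\alpha$ when $h'$ is large enough. So the level is finite.

For the lower bound, let $\mu$ be an $\mathbf{FEx}_k$-learner. Call an input *positive* if it fits $(\alpha,L_\alpha)$ for some $\alpha\in Z^\omega$. Since $L_\alpha^{<n}$ depends only on $\alpha[n]$, it then does so for every $\alpha\in Z^\omega$ extending its index part. An *$r$-extension* of $\sigma$ is a positive input that extends $\sigma$ and whose new index letters are all at least $r$. Let $O(\sigma,r)$ be the set of outputs of $\mu$ on the $r$-extensions of $\sigma$. We show by downward induction on $r\in Z$ that
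$$|O(\sigma,r)|\ge N-r+1\quad\text{for every positive }\sigma.\tag{5}$$

This is clear for $r=N$. Let $r<N$, and suppose that $O=O(\sigma,r)$ has at most $N-r$ members. By the induction hypothesis, $O(\tau,r+1)=O$ for every $r$-extension $\tau$ of $\sigma$.

Extend $\sigma$ by the index letter $r$ at position $h=|\sigma|+1$, and afterwards use only letters greater than $r$. Cycle through $O$, alternately extending the input to obtain the next member of $O$ and appending a full set $L_\alpha^{<n}$. This gives an $\alpha$ and an enumeration of $L_\alpha$ on which every member of $O$ is output infinitely often. So all members of $O$ accept $\alpha$.

Let $\gamma$ be constantly $r$. Then $(\alpha,h,\gamma)$ is an index. Its language $L'$ contains the data in $\sigma$, and $L'\subsetneq L_\alpha$ by (4) and the barred strings. Continue $\sigma$ with the letters of $\alpha$ and an enumeration of $L'$. All resulting inputs are $r$-extensions of $\sigma$, so all outputs on them accept $\alpha$. This contradicts the correctness of $\mu$ and proves (5).

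Finally, suppose that $k<N$. By (5) with $r=1$, every positive input has a positive extension on which $\mu$ leaves any prescribed set of $k$ automata. Go through all such sets, each infinitely often, and append a full set $L_\alpha^{<n}$ after every step. This yields an index $\alpha$ and an enumeration of $L_\alpha$ on which $\mu$ fails. Hence $k\ge N$. □

## 5 Explanatory Learning in Every Indexing

It is remarked in [9] that one particular class has indexings of all finite levels. We show that every uncountable learnable class has this property. By Theorem 2.4, no other class does.

**Theorem 5.1.** *Let $\mathcal L$ be an uncountable automatic class that satisfies the tell-tale condition. For every $k\ge1$, the class $\mathcal L$ has an automatic indexing of level exactly $k$.*

*Proof.* By Theorem 2.4 we may assume that $k\ge2$. Some finite set $D$ is a tell-tale for uncountably many members of $\mathcal L$. The infinite names of a language, in the sense of Section 3, form a closed subset of $\Delta^\omega$. So each of these members has a lexicographically least infinite name. The set $J$ of these least names is uncountable, and it is automatic by Fact 2.1.

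By [5], $J$ is a finite union of sets $UV^\omega$. If the words of $V$ commute pairwise, then they are powers of one word and $UV^\omega$ is countable. Hence $J$ contains a set $u\{w_0,w_1\}^\omega$ with $w_0w_1\ne w_1w_0$. Taking products of $w_0w_1$ and $w_1w_0$, we obtain distinct words $v_1,\dots,v_k$ of equal length with $u\{v_1,\dots,v_k\}^\omega\subseteq J$.

For $f\in\{1,\dots,k\}^\omega$, let $X_f=\langle uv_{f(1)}v_{f(2)}\cdots\rangle$. These are pairwise distinct members of $\mathcal L$ containing $D$, and
$$L\in\mathcal L\ \text{ and }\ D\subseteq L\subseteq X_f\quad\Longrightarrow\quad L=X_f.\tag{6}$$

Start with an indexing of $\mathcal L$ of level 1 and add new indices over a disjoint alphabet. For each $\xi$ as in Theorem 2.4(3), the new index $\tilde\xi$ consists of $|u|$ dummy letters followed by the letters of $\xi$, each repeated $|v_1|$ times. Its language is $X_{f_\xi}$. The graph of $\xi\mapsto f_\xi$ is automatic, and hence so is the relation between $\tilde\xi$ and $uv_{f_\xi(1)}v_{f_\xi(2)}\cdots$. Thus the enlarged indexing is automatic.

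A text for the nonempty prefixes of $f$ can be turned effectively into a text for $X_f$. An automatic hypothesis $H$ can be turned into $\{\xi:\tilde\xi\in H\}$. So an $\mathbf{FEx}_{k-1}$-learner for the enlarged indexing would contradict Theorem 2.4(3).

It remains to give an $\mathbf{FEx}_k$-learner. On old indices it follows the given **Ex**-learner. On $\tilde\xi$ and an enumeration $(E_n)$ of $L\in\mathcal L$, it computes the decreasing clopen sets $C_n=\{f:E_n\subseteq X_f\}$. If $D\not\subseteq E_n$ or $C_n=\emptyset$, it outputs a fixed automaton for $\emptyset$. Otherwise it continues a simulation of the $\mathbf{FEx}_k$-learner from Theorem 2.4(3) on $\xi$, supplying as data the nonempty common prefixes of the members of $C_n$. It translates each hypothesis $H$ into $\{\tilde\xi:\xi\in H\}$ by a fixed procedure.

If $L$ is none of the $X_f$, then by (6) and compactness the first case applies for almost all $n$, and rejection is correct. If $L=X_f$, then $\bigcap_nC_n=\{f\}$ by (6). By compactness, the simulated learner receives a text for the nonempty prefixes of $f$. So almost all outputs are among $k$ correct automata. □

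**Corollary 5.2.** *For an automatic class $\mathcal L$, the following are equivalent:*

1) *$\mathcal L$ is **Ex**-learnable in every automatic indexing.*

2) *There is a $k$ such that $\mathcal L$ is $\mathbf{FEx}_k$-learnable in every automatic indexing.*

3) *$\mathcal L$ is countable and satisfies the tell-tale condition.*

*Proof.* Clearly 1) implies 2). Theorems 2.4(1) and 5.1 show that 2) implies 3), and Theorem 2.4(2) shows that 3) implies 1). □
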